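\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{property}[theorem]{Property}
\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{Pr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\vt}{\mathbf{t}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\relu}{\mathsf{ReLU}}
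\newcommand{\poly}{\mathsf{poly}}
\newcommand{\polylog}{\mathsf{polylog}}
\newcommand{\F}{\mathrm{F}}

\title{Learning Every Fixed Neural Network to the Noise Level in the\\ Strong $\eps$-Contamination Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study regression with a neural network when an adversary may rewrite the covariates and labels of an $\eps$-fraction of the samples. The clean data satisfy
\[ y=f(\x)+\xi, \]
where $\x\sim\N(0,I_d)$, the noise $\xi$ is Gaussian with variance at most $\nu^2$, and $f$ is a network of fixed size and any depth, with $\relu$, sigmoid or other standard activations. Its weights and biases are arbitrary, of size at most $R$. We give an algorithm that returns a network $h$ of the same architecture with
\[ \bigl\|\min\{|h-f|,\nu\}\bigr\|_{L_2}\le\nu\sqrt{\eps\,\polylog(1/\eps)}, \]
using time and samples polynomial in $d$, $1/\eps$, $\log R$ and $\log(1/\nu)$. Guarantees of this kind were known for a single neuron. We assume nothing about conditioning, separation or initialization. With noiseless labels, the algorithm reaches precision $\delta$ in time polylogarithmic in $1/\delta$.

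The rate is minimax optimal up to logarithms. In the corresponding $L_1$ metric, error $O(\nu\eps)$ is statistically possible, but we show that efficient statistical query algorithms cannot improve our exponent $1/2$ uniformly over architectures.
\end{abstract}

\section{Introduction}
A robust regression algorithm should have an error governed by the noise in the clean labels, however large the signal is. In particular, outliers should not stop it from fitting noiseless data to many digits. This has been achieved for linear models \cite{bhatia,shen,awasthi} and for single neurons \cite{rg,dcb}. We achieve it for all neural networks of fixed size, in the following model.

\begin{definition}[Strong $\eps$-Contamination Model]
First, $N$ clean samples are drawn independently. An adversary who sees them replaces at most $\eps N$ of them by arbitrary points. The learner receives the result $(\x_i,y_i)_{i\in[N]}$. We write $\mathrm P$ for the untouched indices and $\mathrm Q$ for the others.
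\end{definition}

Our starting point is the analysis of iterative thresholding by Rathnashyam and Gittens.

\begin{theorem}[\cite{rg}, informal]
Let $y=\sigma(\w^*\cdot\x)+\xi$, with $\x$ sub-Gaussian, $\xi\sim\N(0,\nu^2)$, and $\sigma$ sigmoidal, leaky-$\relu$ or $\relu$. Under regularity conditions, logarithmically many steps of thresholded gradient descent estimate $\w^*$ to error $O(\nu\sqrt{\eps\log(1/\eps)})$, plus a term that depends on the norm of the corrupted covariates.
\end{theorem}

Das, Chatterjee and Batra later treated non-monotone activations.

\begin{theorem}[\cite{dcb}, informal]
Let $y=\sigma(\w^*\cdot\x)+\xi$, with $\x$ Gaussian, $\|\w^*\|_2=1$ and noise variance $\nu^2$. If $\sigma$ satisfies a local convexity condition and a second-moment condition, then $\w^*$ can be estimated to error $O(\nu\sqrt\eps)$ in nearly linear time.
\end{theorem}

Rathnashyam and Gittens ask for such bounds for networks with one hidden layer, and for lower bounds against which to judge them. Both results above rest on local strong convexity around the true parameters. A general network has no such property. Its units may nearly cancel, its parameters may be unidentifiable, and its gradient may differ by many orders of magnitude between regions.

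\subsection{Contributions}
We measure error by the truncated norms
\[ \err_p(h,f)=\bigl(\E\min\{|h(\x)-f(\x)|,\nu\}^p\bigr)^{1/p},\qquad p\in\{1,2\}. \]
For linear functions both are of order $\min\{\|\w-\w^*\|_2,\nu\}$. For networks truncation is unavoidable, since one biased $\relu$ can be arbitrarily large on a region that the adversary erases. When the noise variance equals $\nu^2$, the quantities $\err_2/\nu$ and $\err_1/\nu$ are, up to constants, the Hellinger and total variation distances between the laws of $(\x,y)$.

Our main result, Theorem~\ref{thm:main}, learns every fixed architecture properly to error $\err_2=\widetilde O(\nu\sqrt\eps)$. The bound does not depend on the dimension, the weights, or the size of the outliers. The weights and the precision enter the runtime only through their logarithms. To our knowledge, a polylogarithmic dependence on the precision (Corollary~\ref{cor:exact}) is new for general fixed-size networks even on clean data. Table~\ref{tab:prior} gives a comparison.

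\begin{table}[htb]
\centering\small
\caption{Guarantees for a fixed model size. Here $\alpha$ is an additive accuracy relative to the size of the signal. Our result requires Gaussian covariates, whereas \cite{awasthi,rg} allow sub-Gaussian ones.}
\label{tab:prior}
\begin{tabular}{|c|c|c|c|c|}\hline
Reference & Model & Corruption & Approximation & Runtime\\\hline
\cite{awasthi} & Linear & Strong & $O(\nu\eps\log(1/\eps))$ & Polynomial\\\hline
\cite{rg} & One neuron & Strong, bounded & $\widetilde O(\nu\sqrt\eps)$ + norm term & Logarithmically many steps\\\hline
\cite{dcb} & One neuron & Strong & $O(\nu\sqrt\eps)$ & Nearly linear\\\hline
\cite{ckm} & Bias-free $\relu$ network & None & $\alpha$ & $\poly(d)\,2^{\poly(1/\alpha)}$\\\hline
\cite{dikr} & Multi-index & Labels & Depends on opt and $\alpha$ & $\poly(d)\,2^{\poly(1/\alpha)}$\\\hline
Theorem~\ref{thm:main} & Any fixed network & Strong & $\widetilde O(\nu\sqrt\eps)$ & $\poly(d,\frac1\eps,\log R,\log\frac1\nu)$\\\hline
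\end{tabular}
\end{table}

We also explain the square root. For $\err_2$ it is forced statistically. For $\err_1$ it is a computational barrier: error $O(\nu\eps)$ is possible with unlimited time, but for one hidden layer of $S\ge4$ $\relu$ units, efficient statistical query (SQ) algorithms incur error $\Omega(\nu\eps^{1/2+1/(4S-10)})$ (Theorem~\ref{thm:lower}).

\medskip\noindent\textbf{Paper Outline:} Section~\ref{sec:prelim} fixes notation and reviews earlier work. Section~\ref{sec:main} gives the algorithm, the formal results and a proof sketch. The upper bounds are proved in Appendices~\ref{app:main} and~\ref{app:sub}, and the lower bounds in Appendix~\ref{app:lower}. Appendices~\ref{app:prob} and~\ref{app:tools} hold the supporting lemmas.

\section{Preliminaries}\label{sec:prelim}
\subsection{Mathematical Notation and Background}
\textbf{Notation.} The constants $c,C>0$, and those hidden in $O(\cdot)$, $\asymp$ and $\poly(\cdot)$, depend only on the architecture unless we say otherwise. The symbol $\widetilde O$ hides powers of $\log(1/\eps)$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_\F$ for the Frobenius norm, $\Pi_U$ for the orthogonal projection onto $U$, and $[a]_0^1=\min\{1,\max\{0,a\}\}$. Time is counted in real arithmetic, with evaluation of the activations and of elementary functions at unit cost, and with exact linear algebra.

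\medskip\noindent\textbf{Networks.} A network with $S$ units computes
\[ z_j=\sigma_j\Bigl(\w_j\cdot\x+b_j+\sum_{i<j}a_{ji}z_i\Bigr)\quad(j\in[S]),\qquad f(\x)=\sum_jc_jz_j. \]
An \emph{architecture} specifies $S$, the activations, and which of the $\w_j,a_{ji},c_j$ are absent. Biases are always allowed. We call the $\w_j$ the \emph{input weights}. A network is \emph{$R$-bounded} if all of $\|\w_j\|,|b_j|,|a_{ji}|,|c_j|$ are at most $R$.

\medskip\noindent\textbf{Probability.} Clean samples have $\x\sim\N(0,I_d)$ and $y=f(\x)+\xi$, with independent noise $\xi\sim\N(0,\nu_0^2)$. The learner knows the architecture, $\eps$, a weight bound $R\ge1$, and a number $\nu>0$ with $\nu\ge\nu_0$. The case $\nu_0=0$ is allowed. We write $\gamma$ for standard Gaussian measure in any dimension.

Let $H_j(\x)$ be the symmetric tensor with $\langle\vv^{\otimes j},H_j(\x)\rangle=\mathrm{He}_j(\vv\cdot\x)/\sqrt{j!}$ for unit $\vv$. For a degree $D$ fixed later, let $H(\x)$ be the matrix with $d$ rows obtained by flattening $H_1,\dots,H_D$ along the first index and placing them side by side. We use two standard facts.
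\begin{itemize}
\item[(H1)] $\|\E[\phi H]\|_\F$ is the $L_2$ norm of the part of $\phi$ of Hermite degrees $1,\dots,D$. In particular it is at most $\|\phi\|_{L_2}$.
\item[(H2)] If $\phi$ depends only on $\Pi_V\x$, then $\E[\phi H_j]\in V^{\otimes j}$ for all $j$.
\end{itemize}
We write $H^U(\x)$ for the same matrix built from $\Pi_{U^\perp}\x$ inside the space $U^\perp$.

\subsection{Related Work}
Iterative thresholding was analyzed for linear and generalized linear models in \cite{bhatia,shen,awasthi}, and for neurons in \cite{rg}. Bakshi, Jayaram and Woodruff \cite{bjw} recover two-layer networks with vector outputs from sparsely corrupted labels, under rank and incoherence conditions.

On clean Gaussian data, Chen, Klivans and Meka \cite{ckm} learn bias-free $\relu$ networks of any depth, in time exponential in the inverse accuracy. Polynomial time is known for one hidden layer of constant width \cite{cdgkm} and for positive output weights \cite{ddwz,zheng}. The preprint \cite{ptas} includes a learning theorem for fixed architectures whose proof also searches through subspaces of bounded dimension. We claim neither that idea nor learnability to inverse-polynomial accuracy as new. Chen and Meka \cite{cm} obtain a logarithmic dependence on the precision for non-degenerate low-rank polynomials.

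We find new directions from moments conditioned on a cube in the known directions and an interval of labels. This is the method of Diakonikolas, Iakovidis, Kane, Ren and Zarifis \cite{dikz,dikr}, which builds on \cite{ckm}. For Boolean targets with noisy labels, \cite{dkm,dikm} show that moments of constant degree suffice for a constant-factor guarantee, and our Lemma~\ref{lem:hole} is a form of the same principle. Guarantees relative to the optimal squared loss cannot give our bound, because $\eps N$ outliers can raise that loss to order $\eps\|f\|_{L_2}^2$ even when there is no noise.

Robust estimation of moments by filtering the covariates is due to Diakonikolas, Kane and Stewart \cite{dks18}, and our SQ bound uses their hidden-direction method \cite{dks17}. The schedule by which we reuse old hypotheses is a depth-robust graph in the sense of \cite{egs,schnitger}, sampled much as in \cite{abh}. Its analysis is a multiscale argument of the kind used in \cite{fkt}. The new ingredients are a moment inequality that does not depend on the scale of the residual (Lemma~\ref{lem:detect}), and the use of depth-robustness to stop the effect of the outliers from accumulating.

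\section{Thresholded Refitting for Neural Networks}\label{sec:main}
\subsection{Activation Functions}
\begin{property}\label{p:lip}
Each activation is Lipschitz.
\end{property}
\begin{property}\label{p:omin}
The activations are definable in a common o-minimal expansion of the real field.
\end{property}
\begin{property}\label{p:approx}
For each activation $\sigma$ and each $n$, one can compute in time $\poly(n)$ a piecewise polynomial, with $\poly(n)$ pieces and degree $\poly(n)$, that is within $2^{-n}$ of $\sigma$ on $\R$.
\end{property}

Continuous piecewise linear activations, such as $\relu$ and leaky-$\relu$, have all three properties. So do sigmoid, $\tanh$, softplus, Swish and GELU, in any combination. For these, Property~\ref{p:omin} follows from Wilkie's theorem on Pfaffian functions \cite{wilkie}. Each is analytic with at most linear growth on the strip $|\mathrm{Im}\,z|\le1$, and approaches an affine function exponentially fast at $\pm\infty$. Taylor polynomials on $O(n)$ unit intervals and two affine tails therefore give Property~\ref{p:approx}.

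\subsection{Learning a Fixed Architecture}
Let $L=\log(2+R+1/\nu)$. In the algorithm and its analysis we divide the labels and all network outputs by $\nu$, so that the noise has variance at most $1$. Put $\Lambda=4\sqrt{\log(1/\eps)}$ and $J=40$. Given networks $h_1,\dots,h_m$ with $m\le J$, define two thresholded losses:
\[ \Loss_{\rm coarse}(h;\x,y)=\Biggl[\frac{|y-h(\x)|}{\Lambda+\frac18\min_j|y-h_j(\x)|}-1\Biggr]_0^1,\qquad \Loss_{\rm fine}(h;\x,y)=\min\{1,(y-h(\x))^2\}. \]
The first gives each sample its own threshold, set by the smallest of its earlier residuals.

Rounds are indexed by the $n$-bit integers $t$, most significant bit first. A \emph{random neighbor} of $t$ is obtained by choosing $i\in[n]$ uniformly, flipping bit $i$, and resampling all later bits uniformly. The routine $\textsc{Subspaces}(h)$, given in Appendix~\ref{app:sub}, returns $\poly(L/\eps)$ subspaces of dimension at most $2S$.

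\begin{algorithm}[htb]
\caption{Thresholded Refitting}\label{alg:main}
\textbf{input:} Corrupted samples, the architecture, and $\eps,\nu,R$.\\
\textbf{output:} A network with $\err_2=\widetilde O(\nu\sqrt\eps)$.
\begin{algorithmic}[1]
\State Replace each sample with $\|\x_i\|>N$ by $(\mathbf 0,0)$, and compute sample weights satisfying \eqref{eq:weights}
\State $T\gets2^n$, with $n$ as in Appendix~\ref{app:proof}
\For{$t=0,\dots,T-1$}
\State Draw independent random neighbors $u_1,\dots,u_J$ of $t$
\State $h^{(t)}\gets\textsc{Fit}(h^{(u_1)},\dots,h^{(u_J)};\Loss_{\rm coarse})$\Comment{Use the zero network if $u_j>t$}
\EndFor
\State $h\gets0$
\For{$\lceil\log_2(1/\eps)\rceil$ rounds}
\State $h\gets\textsc{Fit}(h,h^{(t)};\Loss_{\rm coarse})$ for a fresh uniform $t$
\EndFor
\State \Return $\hat h=\textsc{Fit}(h;\Loss_{\rm fine})$
\Statex
\Procedure{Fit}{$h_1,\dots,h_m;\Loss$}
\For{each choice of $U_j\in\textsc{Subspaces}(h_j)$, $j\in[m]$}
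\State $U\gets U_1+\dots+U_m+\mathrm{span}\{\text{input weights of }h_1,\dots,h_m\}$
\State Minimize $\frac1N\sum_i\Loss(\cdot\,;\x_i,y_i)$ over $3SR$-bounded networks with input weights in $U$\Comment{Lemma~\ref{lem:fit}}
\EndFor
\State \Return the network of smallest empirical loss found
\EndProcedure
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Runtime.} The sample weights solve a semidefinite program of polynomial size. There are $\poly(dL/\eps)$ calls to \textsc{Fit}, each over $\poly(L/\eps)$ subspaces. Every minimization has $O(1)$ variables and takes time $\poly(N)$.

\begin{theorem}\label{thm:main}
Fix an architecture with $S$ units that satisfies Properties~\ref{p:lip}--\ref{p:approx}. There are constants $C,\eps_0>0$ such that the following holds for every $R$-bounded network $f$, every $\nu_0\le\nu$ and every $\eps\in(0,\eps_0]$. Given $N\ge(dL/\eps)^C$ samples in the strong $\eps$-contamination model, Algorithm~\ref{alg:main} runs in time $\poly(N)$. With probability at least $9/10$ it returns a $5SR$-bounded network $\hat h$ of the same architecture with
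\[ \err_2(\hat h,f)\le\nu\sqrt{\eps\log^C(1/\eps)}. \]
\end{theorem}

\begin{proof}[Proof sketch]
The residual $g=f-h$ of a hypothesis is a network with $2S$ units. We compare its values on a logarithmic scale, where their range is only $O(L+\log(1/\eps))$. Suppose that resampling $\x$ outside a subspace $U$ changes $g$ on this scale by $\Psi$ in truncated mean square. The level sets of $g$ have bounded surface area whatever the weights are. From this we deduce that conditional moments of constant degree have size $\Omega(\Psi)$. The outliers move these moments by only $\widetilde O(\eps)$. We can therefore improve $U$ until $\Psi=\widetilde O(\eps)$.

It follows that one call to \textsc{Fit} halves the error of the best of its inputs, point by point, outside an exceptional set of mass $\widetilde O(\eps)$. On that set all accuracy may be lost, and the set may change from call to call. Simply iterating about $L$ times would give an exceptional mass of $\widetilde O(\eps L)$, which is useless at high precision.

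This is why each round takes inputs from several random time scales. A typical $\x$ is exceptional in only a small fraction of the rounds. In the other rounds, the new hypothesis beats almost all of its earlier neighbors at $\x$, or is already at the noise floor. But the error at $\x$ has few possible orders of magnitude, so an entropy bound shows that adjacent blocks of rounds have nearly the same distribution of errors. These two facts are compatible only if at least half of the hypotheses are at the noise floor at $\x$. The second loop merges them into one network. The full proof is in Appendix~\ref{app:main}.
\end{proof}

\subsection{Learning from Noiseless Labels}
When $\nu_0=0$, the learner is free to choose $\nu$.

\begin{corollary}\label{cor:exact}
In the setting of Theorem~\ref{thm:main}, let $\nu_0=0$ and $\delta\in(0,1/2)$. Each of the following holds with probability at least $9/10$.
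\begin{enumerate}
\item[(i)] With $\poly(d,1/\eps,\log(R/\delta))$ samples and time, one obtains $\hat h$ with $\Prob\{|\hat h(\x)-f(\x)|\ge\delta\}\le\eps\log^C(1/\eps)$.
\item[(ii)] Suppose the activations are real analytic, and $\eps$ is below a constant that depends only on the architecture. Fix $R$ and $r$. With $\poly_{R,r}(d,\log(1/\delta))$ samples and time, one obtains $\hat h$ with $|\hat h-f|\le\delta$ on a set that contains the centered ball of radius $r$ and has Gaussian measure at least $1-2S/r^2$.
\end{enumerate}
\end{corollary}

In part (ii), a constant fraction of outliers leaves no term in the error bound.

\subsection{Lower Bounds}
An SQ algorithm accesses a distribution by asking for the means of functions $\phi(\x,y)\in[-1,1]$, and receives each to within a tolerance. Contamination is modeled by letting that distribution be any law within total variation distance $\eps$ of the clean one. By scaling we may take $\nu=1$.

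\begin{theorem}\label{thm:lower}
Let $\nu_0=\nu=1$ and $\eps\in(0,1/2)$.
\begin{enumerate}
\item[(a)] For one $\relu$ unit with $R=O(1/\eps)$ and any $N\ge7/\eps$, every estimator has $\err_2\ge\sqrt\eps/4$ with probability at least $1/3$ on some instance.
\item[(b)] In the setting of Theorem~\ref{thm:main}, an inefficient estimator achieves $\err_1=O(\eps)$ with probability at least $9/10$.
\item[(c)] For all integers $S\ge4$ and $m\ge1$ there is $c>0$ such that the following holds for $\eps<c$ and all large $d$. No SQ algorithm with tolerance $d^{-m}$ and at most $e^{\sqrt d/10}$ queries learns all $2^S$-bounded networks with one hidden layer of $S$ $\relu$ units, with probability $2/3$, to error
\[ \err_1\le c\,\eps^{\frac12+\frac1{4S-10}}. \]
\end{enumerate}
\end{theorem}

Since $\err_1\le\err_2$, Theorem~\ref{thm:main} attains the exponent $1/2$ for every architecture. By part (c), no larger exponent is attainable for all architectures by efficient SQ algorithms.

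\section{Discussion}
Error proportional to the noise, at a cost polylogarithmic in the signal-to-noise ratio, does not require a well-conditioned loss. On Gaussian inputs it is available for every network of fixed size. The result has three limitations. The exponents and $\eps_0$ depend on the architecture, and we have not made them explicit, so the algorithm is not practical. It uses a moment filter and low-dimensional search, and says nothing about thresholded gradient descent itself. Finally, it uses the independence of orthogonal Gaussian projections. It would be interesting to obtain a breakdown point independent of the architecture, and to treat log-concave covariates. The classification model $y=\mathrm{sign}(f(\x)+\xi)$, raised for one neuron in \cite{rg}, is also not covered, because Lemma~\ref{lem:detect} uses the magnitude of the residual.

\appendix
\section{Proofs for Learning Networks}\label{app:main}
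\textbf{Notation.} We work in the rescaled units, so $\nu=1$ and $\nu_0\le1$, and we take $\eps$ small. By Property~\ref{p:lip} and induction over the units, a $5SR$-bounded network satisfies
\begin{equation}\label{eq:size}
|h(\x)|\le e^{CL}\bigl(1+\max_j|\w_j\cdot\x|\bigr),
\end{equation}
and $h(\x)$ is $e^{CL}(1+\|\x\|)$-Lipschitz in the weights. Let $\G$ be the set of $5SR$-bounded networks whose scalar weights are integer multiples of $(\eps e^{-L}/N)^C$. For $C$ large, rounding a $4SR$-bounded network into $\G$ changes its value at $\x$ by at most $\eps(1+\|\x\|)/N$. Both losses are $2$-Lipschitz in $h(\x)$, so rounding changes their empirical and expected values by $O(\eps)$. Also $\log|\G|=O(d(L+\log N))$. All hypotheses in the algorithm lie in $\G$.

Let $\lambda=\operatorname{arsinh}$, and define a metric on $\R$ by $\Delta(a,b)=\min\{1,|\lambda(a)-\lambda(b)|\}$. For a function $g$ and a subspace $U$, put
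\[ \Psi(g,U)=\E\,\Delta\bigl(g(\z+\vt),g(\z+\vt')\bigr)^2, \]
where $\z$ is standard Gaussian on $U$, the vectors $\vt,\vt'$ are standard Gaussian on $U^\perp$, and all three are independent.

Let $D$ be the constant of Lemma~\ref{lem:detect}. By Gaussian hypercontractivity there is $K=O(\log^{D/2}(1/\eps))$, $K\ge1$, with $\E[p^2\mathbf 1\{|p|>K\}]\le\eps$ for all polynomials $p$ of degree at most $D$ and $\E p^2\le1$. Put $\eta=C_1\eps K$, where $C_1$ is fixed in Lemma~\ref{lem:dir}.

In Appendices~\ref{app:main} and~\ref{app:sub} we fix a sample for which the conclusions of Lemma~\ref{lem:sample} hold. They hold uniformly over $\G$, so all rounds can share that sample. Appendix~\ref{app:sub} proves the following.

\begin{proposition}\label{prop:sub}
For every $h\in\G$, the routine $\textsc{Subspaces}(h)$ runs in time $\poly(N)$ and returns $\poly(L/\eps)$ subspaces of dimension at most $2S$. At least one of them satisfies $\Psi(f-h,U)\le\eta$.
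\end{proposition}

\subsection{One Round of Refitting}
\begin{lemma}\label{lem:comp}
Let $h_1,\dots,h_m\in\G$ with $m\le J$, and let $e(\x)=\min_j|f(\x)-h_j(\x)|$. There is a network $f^\circ$ with
\begin{equation}\label{eq:comp}
\E\min\Bigl\{1,\frac{|f-f^\circ|}{1+e}\Bigr\}^2=O(\eta)
\end{equation}
such that, for either loss, $h=\textsc{Fit}(h_1,\dots,h_m;\Loss)$ satisfies $\E\Loss(h)\le\E\Loss(f^\circ)+O(\eps)$.
\end{lemma}
\begin{proof}
If $U\subseteq U'$, then $\Psi(g,U')\le4\Psi(g,U)$. Indeed, take a pair of points that share their $U'$-component. Compare each with a third point that has the same $U$-component and is otherwise independent, and use the triangle inequality.

By Proposition~\ref{prop:sub}, one of the subspaces $U$ tried by \textsc{Fit} therefore has $\Psi(f-h_j,U)\le4\eta$ for all $j$. For $\vt\in U^\perp$ let $f_\vt(\x)=f(\Pi_U\x+\vt)$. This is a network of the given architecture, with input weights $\Pi_U\w_j$ and biases $b_j+\w_j\cdot\vt$. Each $h_j$ depends only on $\Pi_U\x$, so for Gaussian $\vt$,
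\[ \E_\vt\sum_j\E_\x\Delta(f-h_j,f_\vt-h_j)^2\le4J\eta,\qquad \E_\vt\sum_j(\w_j\cdot\vt)^2\le SR^2. \]
By Markov's inequality, some $\vt$ satisfies both bounds with an extra factor $3$. Let $f^\circ=f_\vt$, which is $3SR$-bounded. Lemma~\ref{lem:metric}, applied at each $\x$ to the index attaining $e(\x)$, gives \eqref{eq:comp}.

By Lemma~\ref{lem:fit}, the empirical loss of $h$ is at most that of $f^\circ$ plus $O(\eps)$. Now apply Lemma~\ref{lem:sample}(i) to $h$ and to the rounding of $f^\circ$.
\end{proof}

\begin{lemma}\label{lem:halve}
In the same setting, $h=\textsc{Fit}(h_1,\dots,h_m;\Loss_{\rm coarse})$ satisfies
\[ \Prob\bigl\{|f(\x)-h(\x)|>\max\{6\Lambda,e(\x)/2\}\bigr\}=O(\eta). \]
\end{lemma}
\begin{proof}
Let $r=\Lambda+\frac18\min_j|y-h_j(\x)|$. The event $|\xi|\le\Lambda/2$ has probability at least $1-2\eps^2$, and on it $|r-\Lambda-e/8|\le\Lambda/16$.

If this event holds and $|f-f^\circ|\le(1+e)/8$, then $|y-f^\circ|\le r$, so $f^\circ$ has loss $0$. By \eqref{eq:comp}, $\E\Loss_{\rm coarse}(f^\circ)=O(\eta)$. Hence $\E\Loss_{\rm coarse}(h)=O(\eta)$.

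If the event holds and $|f-h|>\max\{6\Lambda,e/2\}\ge3\Lambda+e/4$, then $|y-h|\ge2r$, so $h$ has loss $1$. The claim follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:proof}
\begin{proof}
The \emph{level} of a network $h$ at $\x$ is the least integer $\ell\ge0$ with $|f(\x)-h(\x)|\le6\Lambda\cdot2^\ell$. Say that a coarse call to \textsc{Fit} \emph{succeeds at $\x$} if the level of its output is $0$, or is smaller than the level of every input. By Lemma~\ref{lem:halve}, each call fails on a set of mass $O(\eta)$, whatever its inputs are.

By \eqref{eq:size}, all levels at points with $\|\x\|\le d/\eps$ are at most some $\ell_{\max}=O(L+\log(d/\eps))$. The other points have mass at most $\eps$. Take
\[ n=\bigl\lceil450\log(\ell_{\max}+1)+\log_2(1600/\eps)\bigr\rceil, \]
so that $T=2^n=\poly(dL/\eps)$. Fix $\x$ with $\|\x\|\le d/\eps$, and let $\ell_t$ be the level of $h^{(t)}$ at $\x$.

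\medskip\noindent\textbf{Step 1: Most pairs of neighbors show progress.} Call a pair $(u,t)$ \emph{stalled} if $u<t$ and $\ell_t\ge\max\{1,\ell_u\}$. In round $t$, let $m_t=\min\{\ell_{u_j}:u_j<t\}$, with $\min\emptyset=\infty$. Let $p_t$ be the probability that a further random neighbor $u$ of $t$ has $u<t$ and $\ell_u<m_t$. If round $t$ succeeds at $\x$ and $(u,t)$ is stalled, then $\ell_u\le\ell_t<m_t$. So in a successful round, a random neighbor is stalled with probability at most $p_t$.

Given the rounds before $t$, the mean of $p_t$ is the probability that a specified one of $J+1$ i.i.d.\ values is strictly the smallest. It is therefore at most $1/40$. Chebyshev's inequality for martingales shows that $\frac1T\sum_tp_t\le1/20$, except with probability $1600/T\le\eps$.

Now let $\x$ be random. By Markov's inequality, the fraction of rounds that fail at $\x$ is at most $1/40$, except with probability $O(\eta)$. So, except with probability $O(\eta)$ over $\x$ and the coins of the first loop, we have $\|\x\|\le d/\eps$ and
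\begin{equation}\label{eq:stall}
\Prob_{t,u}\{(u,t)\text{ is stalled}\}\le3/40,
\end{equation}
where $t$ is uniform and $u$ is a random neighbor of $t$.

\medskip\noindent\textbf{Step 2: Half of the hypotheses have level zero.} Consider any sequence $\ell_t\in\{0,\dots,\ell_{\max}\}$ satisfying \eqref{eq:stall}. Choose a position $i\in[n]$ and a prefix of $i-1$ bits uniformly. For $b\in\{0,1\}$, let $\mu_b$ be the law of $\ell_t$ when $t$ is uniform among the strings with that prefix and with bit $i$ equal to $b$. Let $\beta$ be the total variation distance between $\mu_0$ and $\mu_1$.

By Pinsker's inequality, the mutual information between bit $i$ and $\ell_t$, given the prefix, is at least $\beta^2/2$. By the chain rule, these informations, averaged over prefixes and summed over $i$, total at most $\log(\ell_{\max}+1)$. Hence
\[ \E\beta\le\sqrt{2\log(\ell_{\max}+1)/n}\le1/15. \]
Let $a,a'\sim\mu_1$ and $a_0\sim\mu_0$ be independent, and put $q=\Prob\{a\ge\max\{1,a_0\}\}$. Conditioning on $u<t$, which has probability $1/2$, turns \eqref{eq:stall} into $\E q\le3/20$. By symmetry between $a$ and $a'$,
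\[ q+\beta\ge\Prob\{a\ge\max\{1,a'\}\}\ge\tfrac12\Prob\{a\ge1\}. \]
So $\mu_1$ gives mass at most $2q+2\beta$ to the nonzero levels, and $\mu_0$ gives at most $2q+3\beta$. Averaging over the position and the prefix, the fraction of $t$ with $\ell_t\ge1$ is at most $3/10+1/5=1/2$.

\medskip\noindent\textbf{Step 3: Merging.} When Step 2 applies, the second loop draws a hypothesis of level $0$ at $\x$ with probability at least $1-\eps$. If all calls in that loop also succeed at $\x$, then the final $h$ has level $0$ there. Thus $|f(\x)-h(\x)|>6\Lambda$ has probability $O(\eta\log(1/\eps))$ over $\x$ and the coins. By Markov's inequality, with probability at least $0.95$ over the coins,
\[ \Prob_\x\{|f(\x)-h(\x)|>6\Lambda\}=O(\eta\log(1/\eps)). \]

\noindent\textbf{Step 4: The last fit.} Apply Lemma~\ref{lem:comp} to this $h$. Then
\[ \E\min\{1,(f-f^\circ)^2\}\le(1+6\Lambda)^2\,O(\eta)+\Prob\{e>6\Lambda\}=O(\eta\log(1/\eps)). \]
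By Lemmas~\ref{lem:comp} and~\ref{lem:excess},
\[ c\,\E\min\{1,(f-\hat h)^2\}\le\E\Loss_{\rm fine}(\hat h)-\E\Loss_{\rm fine}(f)\le\E\min\{1,(f-f^\circ)^2\}+O(\eps). \]
The right side is $O(\eps\log^{D/2+1}(1/\eps))$. Lemma~\ref{lem:sample} holds with probability at least $0.95$, so undoing the rescaling proves the theorem.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:exact}}
\begin{proof}
Here we use the original units. Part (i) is Theorem~\ref{thm:main} with $\nu=\delta$, followed by Markov's inequality.

For (ii), run the algorithm with a constant corruption parameter $\eps_1\le\eps_0$ satisfying $\eps_1\log^C(1/\eps_1)\le1/4$. Write $f-\hat h=\bar g(W\x)$, where $W$ has $k\le2S$ orthonormal rows and $\bar g$ is a $5SR$-bounded network on $\R^k$. We may assume $r\ge4\sqrt k$. The set $\{\|\z\|\le2\sqrt k:|\bar g(\z)|\le\nu\}$ has Gaussian measure at least $1/2$, and hence Lebesgue measure at least $1/2$.

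Networks are jointly analytic in the weights and the input, and the weights lie in a compact set. So the derivative bounds of Lemma~\ref{lem:analytic} hold with a constant that depends only on $R$, $r$ and the architecture. That lemma gives $|\bar g(\z)|\le C'\nu^\alpha$ for $\|\z\|\le r$. Take $\nu=(\delta/C')^{1/\alpha}$. The set $\{\|W\x\|\le r\}$ has the stated properties.
\end{proof}

\section{Proofs for Finding Subspaces}\label{app:sub}
Let $k=\min\{2S,d\}$. A \emph{small network} is a network on $\R^j$, $1\le j\le2S$, with at most $2S$ units, the given activations, and arbitrary real weights.

\subsection{Moments Detect Variation at Every Scale}
\begin{lemma}\label{lem:hole}
For every $p_0>0$ there are $D$ and $c>0$ with the following property. Let $g$ be a small network and $I$ an interval, and suppose $A=\{g\in I\}$ has $\gamma(A)\ge p_0$. If $\phi\ge0$ is bounded and $\phi\le\frac12\E\phi$ on $A$, then $\|\E[\phi H]\|_\F\ge c\,\E\phi$.
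\end{lemma}
\begin{proof}
Assume $\E\phi>0$, and let $\mu$ have density $\phi/\E\phi$ with respect to $\gamma$. With $\Gamma$ from Lemma~\ref{lem:surface}, let $\rho=\min\{1,p_0/(2\Gamma)\}$ and $\zeta(\vt)=\min\{\rho,\mathrm{dist}(\vt,A^c)\}$. The function $\zeta$ is $1$-Lipschitz and vanishes outside $A$. Lemma~\ref{lem:surface} gives $\E_\gamma\zeta\ge\rho p_0/2$, while $\E_\mu\zeta\le\frac12\E_\gamma\zeta$. So $\mu$ and $\gamma$ are at bounded-Lipschitz distance at least $\rho p_0/4$.

If the lemma failed for $D=n$ and $c=1/n$ for every $n$, we would obtain a sequence of such measures, in a fixed dimension, whose moments all converge to those of $\gamma$. By the method of moments they would converge weakly to $\gamma$. This contradicts the distance bound.
\end{proof}

\begin{lemma}\label{lem:detect}
There are constants $D$ and $c>0$ such that, for every small network $g$ and every $\nu_0\le1$, some $\psi:\R\to[0,1]$ satisfies $|\psi(a)-\psi(b)|\le2|\lambda(a)-\lambda(b)|$ and
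\[ \bigl\|\E[\psi(g(\vt)+\xi)H(\vt)]\bigr\|_\F\ge c\,\Psi(g,\{0\}). \]
\end{lemma}
\begin{proof}
Write $\Psi=\Psi(g,\{0\})$, assume $\Psi>0$, and let $X=\lambda(g(\vt))$.

\smallskip\noindent\textbf{Case 1:} \emph{$X$ lies in some interval of length $10\sqrt\Psi$ with probability at least $1/4$.} For $m\in\R$ put $s^2=1+m^2$, $\bar s^2=s^2+\nu_0^2\le2s^2$, and
\[ \psi_m(a)=e^{-(a-m)^2/(2s^2)},\qquad\phi_m(a)=1-e^{-(a-m)^2/(2\bar s^2)}. \]
With $q=|a-m|/s$ we have $|\psi_m'(a)|/\lambda'(a)\le(q+q^2)e^{-q^2/2}\le2$, which is the required Lipschitz bound. Gaussian convolution gives $\E\psi_m(a+\xi)=(s/\bar s)(1-\phi_m(a))$. Since $\E H=0$,
\[ \|\E[\psi_m(g+\xi)H]\|_\F\ge2^{-1/2}\|\E[\phi_m(g)H]\|_\F. \]
By Lemma~\ref{lem:metric}, $c_2\Delta(a,m)^2\le\phi_m(a)\le C_2\Delta(a,m)^2$ with absolute constants. The triangle inequality gives $\Psi\le4\,\E\Delta(g,m)^2$, so $\E\phi_m(g)\ge c_2\Psi/4$ for every $m$.

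Cut the given interval into $O(1)$ pieces of length at most $\sqrt{c_2\Psi/(8C_2)}$. One piece contains $X$ with probability at least an absolute constant $p_0\le1/4$. Choose $m$ with $\lambda(m)$ in that piece. Whenever $X$ is in the piece, $\phi_m(g)\le c_2\Psi/8\le\frac12\E\phi_m(g)$. Lemma~\ref{lem:hole} now gives the claim.

\smallskip\noindent\textbf{Case 2:} \emph{There is no such interval.} Then $\Psi>1/4$. Otherwise, choose $m$ with $\E\Delta(g,m)^2\le\Psi$. Since $2\Psi<1$, Markov's inequality would give $|X-\lambda(m)|\le\sqrt{2\Psi}$ with probability at least $1/2$.

So every interval of length $5$ has probability below $1/4$. If $\mu$ is a median of $X$, the events $X<\mu-2$ and $X>\mu+3$ each have probability at least $1/4$. Take $\psi(a)=[\lambda(a)-\mu]_0^1$ and $\phi(\vt)=\E_\xi\psi(g(\vt)+\xi)$. As $\lambda$ is increasing and $1$-Lipschitz, $\phi\le0.03$ on the first event and $\phi\ge0.97$ on the second. Thus $\E\phi\ge0.24$. Apply Lemma~\ref{lem:hole} to the first event, and use $\Psi\le1$.
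\end{proof}

\subsection{Finding One Direction}
Fix $h\in\G$ and let $g=f-h$. Then $g(\x)=\bar g(W\x)$, where $\bar g$ is a small network and $W\in\R^{k\times d}$ has orthonormal rows. Put
\[ \bar L=C(L+\log(1/\eps)),\qquad\tau=\eps^4/\bar L,\qquad\kappa=1/(8k),\qquad\theta=\kappa/4. \]
The \emph{bins} are the preimages under $\lambda$ of the intervals $(i\eps,(i+1)\eps]$, $i\in\mathbb Z$, that meet $[-\bar L,\bar L]$. By \eqref{eq:size}, for $C$ large, the residual $y-h(\x)=g(\x)+\xi$ lies in some bin except with probability $\eps^2$.

Given a subspace $U$ of dimension at most $k$ and an orthonormal basis of it, cover $[-1/\eps,1/\eps]^{\dim U}$ by disjoint \emph{cubes} of side $\tau$. The cubes miss Gaussian mass at most $k\eps^2$. A \emph{cell} is a set
\[ A=\{(\x,y):\Pi_U\x\text{ is in a given cube, and }y-h(\x)\text{ is in a given bin}\}. \]
There are $\poly(L/\eps)$ cells. With the sample weights $\pi_i$ of \eqref{eq:weights}, define
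\[ M_A=\E[\mathbf 1_AH^U(\x)],\qquad\widehat M_A=\frac1N\sum_i\pi_i\mathbf 1_A(\x_i,y_i)H^U(\x_i). \]
For signs $s=(s_A)$ let $M_s=\sum_As_AM_A$ and $\widehat M_s=\sum_As_A\widehat M_A$. The routine $\textsc{Direction}(U)$ uses Lemma~\ref{lem:an} to find $s$ that approximately maximizes $\|\widehat M_s\|_\F$. It returns a top left singular vector $\vv\in U^\perp$ of $\widehat M_s$, or nothing if this matrix is zero.

\begin{lemma}\label{lem:dir}
If $C_1$ is large enough and $\Psi(g,U)>\eta$, then $\textsc{Direction}(U)$ returns a unit vector $\vv$ with $\|\vv-\Pi_{U^\perp}W^\top\va\|\le\theta$ for some $\va\in\R^k$ of norm at most $1/\tau$.
\end{lemma}
\begin{proof}
\textbf{Step 1: Small perturbations rarely change the bin.} Let $(\x,\tilde\x)$ be independent of $\xi$, with $\x$ standard Gaussian and $\E\|W(\x-\tilde\x)\|^2\le k\tau^2$. Treat the complement of all bins as one more bin. We claim that
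\begin{equation}\label{eq:bin}
\Prob\{g(\x)+\xi\text{ and }g(\tilde\x)+\xi\text{ lie in different bins}\}=O(\eps^2).
\end{equation}
Indeed, $\|W(\x-\tilde\x)\|\le\tau/\eps$ except with probability $k\eps^2$. Given $\xi$, apply Lemma~\ref{lem:surface} with radius $\tau/\eps$ at each of the $O(\bar L/\eps)$ bin endpoints. The total probability is $O(\bar L\tau/\eps^2)=O(\eps^2)$.

\medskip\noindent\textbf{Step 2: The moments are large.} Write $\x=\z+\vt$ with $\z\in U$ and $\vt\in U^\perp$. Let $V$ be the row space of $W\Pi_{U^\perp}$. For each $\tilde\z\in U$, the function $\vt\mapsto g(\tilde\z+\vt)$ is a small network on $V$. Let $\Psi_{\tilde\z}=\E\Delta(g(\tilde\z+\vt),g(\tilde\z+\vt'))^2$.

Fix a cube $\mathcal K$ and a point $\tilde\z\in\mathcal K$, and take the function $\psi$ that Lemma~\ref{lem:detect} gives for this small network. Let $\bar\psi$ equal one of the values of $\psi$ on each bin, and $0$ outside the bins. Then $|\psi-\bar\psi|\le2\eps$ on the bins. Summing over the cells $A$ with cube $\mathcal K$, and using (H1),
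\[ \sum_A\|M_A\|_\F\ge\bigl\|\E[\mathbf 1_{\mathcal K}(\z)\,\bar\psi(g(\x)+\xi)H^U(\x)]\bigr\|_\F\ge\gamma(\mathcal K)\bigl(c\Psi_{\tilde\z}-2\eps-\sqrt{p_1}-\sqrt{p_2}\bigr). \]
Here $p_1$ is the probability that $g(\tilde\z+\vt)+\xi$ is outside the bins. The number $p_2$ is the probability, given $\z\in\mathcal K$, that $g(\z+\vt)+\xi$ and $g(\tilde\z+\vt)+\xi$ lie in different bins.

Average over $\tilde\z$ drawn from $\gamma$ conditioned on $\mathcal K$, and sum over the cubes. Cubes have diameter at most $\sqrt k\,\tau$, so Jensen's inequality and \eqref{eq:bin} give $\sum_A\|M_A\|_\F\ge c\Psi(g,U)-O(\eps)$.

By (H2), all the $M_A$ lie in one space of dimension $\sum_{j\le D}k^j=O(1)$. In an orthonormal basis of that space, take the coordinate with the largest sum of absolute values, and choose $s$ to match its signs. This shows $\max_s\|M_s\|_\F\ge c\Psi(g,U)-O(\eps)$. By Lemmas~\ref{lem:sample}(ii) and~\ref{lem:an}, the signs chosen by the routine satisfy
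\begin{equation}\label{eq:signal}
\|\widehat M_s\|_\F\ge c\Psi(g,U)-O(\eps K).
\end{equation}

\noindent\textbf{Step 3: They point in a useful direction.} Let $V_\tau$ be spanned by the right singular vectors of $W\Pi_{U^\perp}$ with singular value at least $\tau$. Then \eqref{eq:bin} applies to $\tilde\x=\Pi_{U+V_\tau}\x$. Define $M^*$ like $M_s$, with the residual $g(\x)+\xi$ replaced by $g(\tilde\x)+\xi$. By (H2), the columns of $M^*$ lie in $V_\tau$, so its rank is at most $k$. By (H1), \eqref{eq:bin} and Lemma~\ref{lem:sample}(ii), the number $b=\|\widehat M_s-M^*\|_\F$ is $O(\eps K)$.

Hence $\|\widehat M_s\|\ge(\|\widehat M_s\|_\F-b)/\sqrt k-b$. By \eqref{eq:signal}, this exceeds $b/\theta$ when $C_1$ is large. The top left singular vector is within $b/\|\widehat M_s\|\le\theta$ of $V_\tau$. Finally, every vector of norm at most $1$ in $V_\tau$ equals $\Pi_{U^\perp}W^\top\va$ for some $\|\va\|\le1/\tau$.
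\end{proof}

\subsection{Proof of Proposition~\ref{prop:sub}}
Adding every new direction to $U$ would make the number of cells superpolynomial. We instead keep $k$ vectors and try a constant number of ways to update them. Fix $\theta$-nets, in spectral norm, of the $k\times j$ matrices of norm at most $3$, for each $j\le k+1$.

\begin{algorithm}[htb]
\caption{$\textsc{Subspaces}(h)$}
\begin{algorithmic}[1]
\State Start a tree whose root is the zero matrix in $\R^{k\times d}$
\For{each node $B$ at depth less than $\lceil3k\log(4/(\kappa\tau))\rceil$}
\State $U\gets$ row space of $B$; \quad $\vv\gets\textsc{Direction}(U)$\Comment{No children if nothing is returned}
\State $O\gets$ a matrix whose rows are an orthonormal basis of $U+\mathrm{span}(\vv)$
\State Give $B$ the children $XB+EO$, for all $X$ and $E$ in the nets of matching size
\EndFor
\State \Return the row spaces of all nodes
\end{algorithmic}
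\end{algorithm}

\begin{proof}
The tree has constant degree and depth $O(\log(1/\tau))$, so it has $\poly(L/\eps)$ nodes. Suppose that every node has $\Psi(g,U)>\eta$. We construct a path from the root, with an invertible $k\times k$ matrix $Y$ at each node $B$, such that
\begin{equation}\label{eq:inv}
\|YW-B\|\le1,\qquad\|Y\|\le4/(\kappa\tau),
\end{equation}
and $|\det Y|$ grows by a factor of at least $3/2$ in each step. At the root take $Y=I$. At the last node we then have $|\det Y|>(4/(\kappa\tau))^k$, which contradicts \eqref{eq:inv}.

Given $B$ and $Y$, let $Z=YW-B$. Take $\va$ from Lemma~\ref{lem:dir}, and let $\vb=Y^{-\top}\va$. Since $B\Pi_{U^\perp}=0$, we have $\Pi_{U^\perp}Z^\top\vb=\Pi_{U^\perp}W^\top\va$, which is within $\theta$ of $\vv$. As $\|Z\|\le1$, this forces $\|\vb\|\ge1/2$. Let $\vu=\vb/\|\vb\|$ and $\Pi=I-O^\top O$. Then
\[ \|\vu^\top Z\Pi\|\le2\theta,\qquad\|\vu^\top Y\|=\|\va\|/\|\vb\|\le2/\tau. \]
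Choose $X$ within $\theta$ of $(1-\kappa)(I+\vu\vu^\top)$, and then $E$ within $\theta$ of $XZO^\top$. Let $B'=XB+EO$ and $Y'=XY$. Then $Y'W-B'=XZ\Pi+(XZO^\top-E)O$. Therefore
\begin{align*}
\|Y'W-B'\|&\le(1-\kappa)(1+2\theta)+2\theta\le1,\\
\|Y'\|&\le(1-\kappa+\theta)\|Y\|+2/\tau\le4/(\kappa\tau),\\
|\det X|&\ge2(1-\kappa-\theta)^k\ge3/2.
\end{align*}
This extends the path by one step.
\end{proof}

\section{Proofs for the Lower Bounds}\label{app:lower}
\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Choose $b$ with $\Prob\{x_1>b\}=\eps/2$, and let $f(\x)=(2/\eps)\relu(x_1-b)$. Then $\err_2(f,0)^2\ge\Prob\{x_1>b+\eps/2\}\ge\eps/4$. With probability at least $1-e^{-\eps N/6}\ge2/3$, at most $\eps N$ samples have $x_1>b$. In that case the adversary subtracts $f$ from their labels, which produces the clean sample of the zero network. The estimator then gives the same output for both targets. Since $\err_2$ is a metric, that output has error at least $\sqrt\eps/4$ for one of them. So the two failure probabilities sum to at least $2/3$.
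\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Let $P_h$ be the law of $(\x,h(\x)+\xi)$. Its total variation distance from $P_f$ is $\asymp\err_1(h,f)$. We use the estimator of Yatracos \cite{yatracos}. Consider the at most $|\G|^2$ sets on which the density of one $P_h$, $h\in\G$, exceeds that of another. Return the $h\in\G$ whose probabilities for these sets are uniformly closest to the empirical frequencies.

By Hoeffding's inequality, with probability $9/10$ all these frequencies are within $2\eps$ of their values under $P_f$, even after corruption. The rounding $f'$ of $f$ therefore fits them to within $O(\eps)$, and so does $h$. One of the sets attains the total variation distance between $P_h$ and $P_{f'}$, which is thus $O(\eps)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(c)]
Constants in this proof depend on $S$ and $m$.

\medskip\noindent\textbf{Step 1: A thin oscillating bump.} Let $q=S-3$ and $\chi(t)=\sum_{j=0}^{q+2}(-1)^j\binom{q+2}{j}\relu(t-j)$. This is the $q$th finite difference of a hat function. So it is nonzero, has compact support, and integrates to zero against polynomials of degree less than $q$. For small $\delta$ and a unit vector $\vv$, put
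\[ F(t)=\delta^q\chi(t/\delta),\qquad f_\vv(\x)=F(\vv\cdot\x). \]
This is a $2^S$-bounded network with $S$ units, and $\err_1(f_\vv,0)\asymp\delta^{q+1}$.

The density of $P_{f_\vv}$ with respect to $P_0$ is $\varrho(\vv\cdot\x,y)$, where $\varrho(t,y)=e^{F(t)y-F(t)^2/2}$. Taylor's theorem gives $|\varrho-1-Fy|\le CF^2e^{2|y|}$. For $0\le j\le12m$ we have $\E[F^2|\mathrm{He}_j|]=O(\delta^{2q+1})$. The vanishing moments of $\chi$ also give $\E[F\,\mathrm{He}_j]=O(\delta^{2q+1})$. Therefore
\[ c_j(y):=\E_t[(\varrho(t,y)-1)\mathrm{He}_j(t)]=O(\delta^{2q+1}e^{2|y|}). \]

\noindent\textbf{Step 2: Hiding it.} The Hermite polynomials are linearly independent on $[-1,1]$. So there are bounded functions $p_0,\dots,p_{12m}$ with $\E[p_i\mathrm{He}_j]=\mathbf 1\{i=j\}$ for $i,j\le12m$. Define
\[ \varrho'(t,y)=\begin{cases}\varrho(t,y)-\sum_jc_j(y)p_j(t)&\text{if }|y|\le\log(1/\delta),\\1&\text{otherwise.}\end{cases} \]
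For small $\delta$ we have $0\le\varrho'\le2$. For every $y$, the function $\varrho'(\cdot,y)-1$ is orthogonal to all polynomials of degree at most $12m$. Thus $\varrho'(\vv\cdot\x,y)$ is the density of a law $P'_\vv$ with respect to $P_0$. Its total variation distance from $P_{f_\vv}$ is $O(\delta^{2q+1})$, since the event $|y|>\log(1/\delta)$ has probability smaller than any power of $\delta$. Choose $\delta\asymp\eps^{1/(2q+1)}$ so that this distance is at most $\eps$.

\medskip\noindent\textbf{Step 3: Queries do not see it.} Let $\phi_\vv=\varrho'(\vv\cdot\x,y)-1$. Expanding in Hermite polynomials gives $|\E_{P_0}\phi_\vu\phi_\vv|\le|\vu\cdot\vv|^{12m}$. For large $d$, a random choice yields $\lceil e^{\sqrt d/5}\rceil$ unit vectors with pairwise $|\vu\cdot\vv|\le d^{-1/4}$. Suppose that for $n$ of them, the mean of a given query under $P'_\vv$ differs by more than $d^{-m}$ from its mean under $P_0$. With suitable signs, Cauchy--Schwarz gives
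\[ n^2d^{-2m}\le\E_{P_0}\Bigl(\sum\pm\phi_\vv\Bigr)^2\le n+n^2d^{-3m}, \]
so $n\le2d^{2m}$.

Answer each query by its mean under $P_0$ whenever that answer is within tolerance. For any fixed coins, the algorithm then behaves identically on $P_0$ and on $P'_\vv$ for all but an $o(1)$ fraction of the $\vv$. Its output cannot be within $\err_1(f_\vv,0)/3$ of both $0$ and $f_\vv$. So it cannot reach that accuracy with probability $2/3$ on all these instances. Finally, $\err_1(f_\vv,0)\asymp\eps^{(q+1)/(2q+1)}$ and $\frac{q+1}{2q+1}=\frac12+\frac1{4S-10}$.
\end{proof}

\section{Probability Theory}\label{app:prob}
\subsection{Uniform Estimates from the Corrupted Sample}
The sample weights are any $\pi\in[0,1]^N$ such that
\begin{equation}\label{eq:weights}
\sum_i\pi_i\ge(1-2\eps)N,\qquad\frac1N\sum_i\pi_ip(\x_i)^2\le(1+2\eps)\E p^2\quad\text{for all $p$ of degree at most $D$}.
\end{equation}
In the Hermite basis, the second condition is one semidefinite constraint.

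\begin{lemma}\label{lem:sample}
If $N\ge(dL/\eps)^C$, then with probability at least $0.95$, for every action of the adversary, a solution of \eqref{eq:weights} is found in time $\poly(N)$ and the following hold.
\begin{enumerate}
\item[(i)] For all $h,h_1,\dots,h_J\in\G$, the empirical mean of each loss is within $2\eps$ of its expectation.
\item[(ii)] For all $h\in\G$, all $U$ of dimension at most $k$ with any orthonormal basis, and all signs $s$, we have $\|\widehat M_s-M_s\|_\F\le8\eps K$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $(\bar\x_i,\bar y_i)$ be the clean sample and $\E_N$ its empirical mean. Except with probability $d/N$, all $\|\bar\x_i\|\le N$. Then line 1 of Algorithm~\ref{alg:main} changes only corrupted points. Part (i) follows from Hoeffding's inequality, a union bound over $\G^{J+1}$, and the fact that the losses lie in $[0,1]$.

Let $\mathcal A$ consist of the whole space, the sets $\{|p(\x)|>K\}$ with $\deg p\le D$, and all possible cells. A set $\{|p|>K\}$ is a union of two halfspaces in at most $(d+1)^D$ features. A cell is an intersection of at most $2k$ halfspaces with one of $O(|\G|\bar L/\eps)$ fixed sets. By Sauer's lemma, $\mathcal A$ has at most $e^v$ traces on $N$ points, where $v=O(d^D(L+\log N))$.

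For orthonormal Hermite basis polynomials $q,q'$ of degree at most $D$, symmetrization and Massart's lemma give
\[ \E\sup_{A\in\mathcal A}|(\E_N-\E)[\mathbf 1_Aqq']|\le C\|qq'\|_{L_2}\sqrt{v/N}=O(\sqrt{v/N}). \]
Let $n_c=\poly(L/\eps)$ bound the number of cells for one pair $(h,U)$. By Markov's inequality and a union bound, with probability $0.99$ all these suprema are at most $\eps/(n_c(d+1)^D)$. Now take any $p$ of degree at most $D$ with $\E p^2=1$, and any $\psi=\sum_As_A\mathbf 1_A$. Expanding $p$ in the basis gives
\[ |\E_Np^2-1|\le\eps,\qquad\E_N[p^2\mathbf 1\{|p|>K\}]\le2\eps,\qquad|(\E_N-\E)[\psi p]|\le\eps. \]
The first bound shows that the indicator of $\mathrm P$ satisfies \eqref{eq:weights} with slack $\eps$. So the ellipsoid method finds a solution $\pi$ in polynomial time.

Let $a_i=1-\pi_i$ on $\mathrm P$ and $a_i=1$ on $\mathrm Q$. Then $\sum_ia_i\le3\eps N$, and the second bound gives $\frac1N\sum_ia_ip(\bar\x_i)^2\le5\eps K^2$. Hence $\frac1N\sum_{\mathrm P}\pi_ip(\x_i)^2\ge1-\eps-5\eps K^2$. By \eqref{eq:weights}, $\frac1N\sum_{\mathrm Q}\pi_ip(\x_i)^2\le8\eps K^2$. Since $|\psi|\le1$, Cauchy--Schwarz gives
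\[ \Bigl|\frac1N\sum_i\pi_i\psi(\x_i,y_i)p(\x_i)-\E_N[\psi p]\Bigr|\le\sqrt{\eps\cdot8\eps K^2}+\sqrt{3\eps\cdot5\eps K^2}\le7\eps K. \]
Add the third bound. Part (ii) follows, because $\langle Z,H^U(\x)\rangle$ is a polynomial of degree at most $D$ and $L_2$ norm at most $1$ whenever $\|Z\|_\F=1$.
\end{proof}

\subsection{Excess Risk of the Thresholded Square}
\begin{lemma}\label{lem:excess}
Let $\varphi(a)=\E\min\{1,(a+\xi)^2\}-\E\min\{1,\xi^2\}$. There is an absolute constant $c>0$ such that $c\min\{1,a^2\}\le\varphi(a)\le\min\{1,a^2\}$ for all $\nu_0\in[0,1]$.
\end{lemma}
\begin{proof}
The case $\nu_0=0$ is immediate, so let $\nu_0>0$. Clearly $\varphi\le1$. The function $\varphi(a)-a^2$ is concave, even, and zero at $0$, which gives the upper bound. If $q$ is the density of $\xi$, then for $a\ge0$,
\[ \varphi'(a)=\int_0^12u\bigl(1-e^{-2ua/\nu_0^2}\bigr)q(u-a)\,du\ge0. \]
For $a\le1/2$, restrict the integral to $u-a\in[\nu_0/4,\nu_0/2]$. This range has constant mass under $q$. On it, $u(1-e^{-2ua/\nu_0^2})\ge\frac12\min\{u,2u^2a/\nu_0^2\}\ge a/16$. So $\varphi'(a)\ge ca$ on $[0,1/2]$, and the lower bound follows.
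\end{proof}

\section{Mathematical Tools}\label{app:tools}
\begin{lemma}\label{lem:metric}
If $q=|a-b|/\sqrt{1+b^2}$, then $\frac12\min\{1,q\}\le\Delta(a,b)\le2\min\{1,q\}$.
\end{lemma}
\begin{proof}
The function $1/\lambda'(u)=\sqrt{1+u^2}$ is $1$-Lipschitz. Integrating from $b$ to $a$ gives $|\lambda(a)-\lambda(b)|\ge\log(1+q)$, and $|\lambda(a)-\lambda(b)|\le2q$ when $q\le1/2$.
\end{proof}

The next lemma is an entropy bound of Vitushkin's type; see \cite{yc}. We include a proof.

\begin{lemma}\label{lem:surface}
There is a constant $\Gamma$ such that the following holds for every small network $g$, interval $I$ and $\rho\in(0,1]$. The points whose closed $\rho$-ball meets both $\{g\in I\}$ and $\{g\notin I\}$ have Gaussian measure at most $\Gamma\rho$.
\end{lemma}
\begin{proof}
Color the points of $\R^j$ according to whether $g\in I$. In an o-minimal structure, the sets of a definable family have a uniformly bounded number of connected components \cite[Chapter 3]{vdd}. By Property~\ref{p:omin}, each color class therefore meets each affine subspace in $O(1)$ components, uniformly in the weights and in $I$.

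Take the cubical grid of mesh $1/n$, where $n=\lceil1/\rho\rceil$. Call a closed face \emph{mixed} if it contains both colors. Every mixed cube has a minimal mixed face, of dimension at least $1$. A grid line contains $O(1)$ mixed edges. A minimal mixed face of dimension at least $2$ has a connected relative boundary made of one-colored closed faces, so that boundary has one color. The face then contains in its relative interior a whole component of the other color within its affine span. Thus each affine subspace spanned by a grid face is the span of $O(1)$ minimal mixed faces.

A unit cube meets $O(n^{j-1})$ such subspaces of positive dimension, so it contains $O(n^{j-1})$ mixed cubes. A segment whose endpoints differ in color meets a mixed cube, by connectedness. So every point in question is within $\rho$ of a mixed cube. These points have volume $O(n^{j-1}\rho^j)=O(\rho)$ in each unit cube. Summing against the Gaussian density completes the proof.
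\end{proof}

\begin{lemma}[Alon and Naor \cite{an}]\label{lem:an}
Given vectors $M_1,\dots,M_n$ of polynomially bounded norm, one can find signs $s$ in deterministic polynomial time such that $\|\sum_is_iM_i\|\ge c\max_{s'}\|\sum_is_i'M_i\|-\eps$. Here $c>0$ is an absolute constant.
\end{lemma}
This is their constant-factor approximation of $\max_{s,s'}s^\top Gs'$, applied to the Gram matrix $G$ of the vectors. One keeps the better of $s$ and $s'$. The term $\eps$ allows for rounding the input.

\begin{lemma}[{\cite{renegar}, \cite[Chapter 13]{bpr}}]\label{lem:rag}
Fix the number of variables. Given $m$ real polynomials of degree at most $n$ and numbers $0<\zeta<1\le r$, one can list the sign patterns that the polynomials take on $[-r,r]^{O(1)}$. For each pattern, one can compute a point within $\zeta$ of a point that realizes it. This takes $\poly(m,n,\log(2r/\zeta))$ arithmetic operations.
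\end{lemma}

\begin{lemma}\label{lem:fit}
Let $\dim U=O(1)$ and let $\Loss$ be either loss. In time $\poly(N)$ one can find $h\in\G$ whose empirical loss is at most $O(\eps)$ above the minimum over $3SR$-bounded networks with input weights in $U$.
\end{lemma}
\begin{proof}
In a basis of $U$, these networks have $O(1)$ real parameters. Replace the activations by the approximations of Property~\ref{p:approx}, with $n=O(L+\log(1/\eps))$. By Property~\ref{p:lip}, this changes every output by at most $\eps$.

For each sample, there are $\poly(n)$ ways to choose a piece for every unit. For each choice, the preactivations and the output are polynomials of degree $\poly(n)$ in the parameters. The loss of the sample is a piecewise quadratic function of the output, with at most five pieces. Collect the differences between these polynomials and the relevant breakpoints, together with the norm constraints. This gives $\poly(N)$ polynomials, and on each of their sign patterns the approximate empirical loss is a single polynomial $Q$.

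List the patterns by Lemma~\ref{lem:rag}. Add all the polynomials $Q-j\eps$, $0\le j\le\lceil1/\eps\rceil$, and apply the lemma again with $\zeta=(\eps e^{-L}/N)^C$. On each new pattern the approximate loss varies by at most $\eps$. So the point computed for the pattern of a true minimizer has loss within $O(\eps)$ of the minimum. Round into $\G$ the points of all patterns that obey the norm constraints, and return the best one.
\end{proof}

\begin{lemma}[Propagation of smallness \cite{vessella,ae}]\label{lem:analytic}
Let $g$ be real analytic on the centered ball of radius $2r$ in $\R^k$, with $|\partial^\beta g|\le A^{|\beta|+1}|\beta|!$ there for all multi-indices $\beta$. Suppose $|g|\le\nu$ on a subset of the ball of radius $r/2$ with Lebesgue measure at least $1/2$. Then $|g|\le C'\nu^\alpha$ on the ball of radius $r$, where $C',\alpha>0$ depend only on $A$, $r$ and $k$.
\end{lemma}

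\end{document}
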